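\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The asymptotic law of the weights of DNNs throughout training:\\
a sharp transition inside the kernel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in total variation, the joint law of all the weights of a smooth deep network trained by gradient flow. The network has width $n$ and its output is divided by $\kappa$, so that $\kappa=1$ is the NTK scaling and $\kappa=\sqrt n$ is the mean-field scaling. For $\kappa\ll n^{1/4}$, training every layer produces the same law as an explicit linear dynamics that changes only the last layer. In particular, no test can tell the trained hidden layers from a fresh initialization. The error is $O(\kappa^2/\sqrt n)$ at any fixed depth, uniformly in the size of the dataset. For $\kappa\asymp n^{1/4}$ we compute the likelihood ratio of the hidden layers and their limiting distance to the initial law. Above this scale the distance tends to one. The transition occurs exactly where the fourth moment of the residual part of the Hessian stops vanishing.
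\end{abstract}

\section{Introduction}

What the hidden layers of a deep neural network (DNN) learn is usually studied through infinite-width limits. Divide the output of a network of width $n$ by a factor $\kappa$. For $\kappa=1$ the Neural Tangent Kernel (NTK) stays fixed and the network is a kernel method \cite{ntk}. For $\kappa=\sqrt n$ the kernel moves and the network is said to learn features \cite{lazy,geiger,tp4}. The scales $1\ll\kappa\ll\sqrt n$ are classified with the first case.

The kernel, however, is a single statistic of the weights. Even for $\kappa=1$ the hidden layers move, and their motion accounts for a fixed share of the fit. To know whether they retain anything from the data, one needs the law of the whole trained parameter vector.

By Liouville's formula, this law is governed by the Hessian of the loss along the trajectory. Jacot, Gabriel and Hongler \cite{jgh} computed the moments of this Hessian for $\kappa=1$. They wrote it as a Gauss--Newton term $I$ plus a residual term $S$, and found that $\Tr S$ and $\Tr S^2$ are of order one while the higher moments of $S$ vanish. For rescaled outputs they treated only the initialization, and suggested that $\|S\|_F\gg\|I\|_F$ may characterize the regime in which features are learned.

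This leaves two questions. What is the law of the trained weights? At which scale do the hidden layers start to carry a trace of the data, and can this scale be read from the Hessian?

\subsection{Contributions}

We answer these questions for fully connected networks with a smooth nonlinearity, trained by gradient flow on the mean square error over a time interval $[0,T]$.
\begin{itemize}
\item The trained network is within $O(\kappa^2/\sqrt n)$, in total variation, of a network whose hidden layers were never updated and whose last layer solves an explicit linear equation. The constant depends neither on the number of samples nor on the input dimension.
\item For $\kappa=O(n^{1/4})$, the log-likelihood ratio of the trained hidden layers against the initial ones is an explicit, asymptotically Gaussian statistic.
\item With at least two hidden layers, and $\kappa^2/\sqrt n\to\lambda$, the distance between these two laws converges to $\erf(\lambda\varsigma/\sqrt8)$ for some $\varsigma>0$. The kernel regime thus splits into two phases at $\kappa\asymp n^{1/4}$.
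\item The hidden layers keep their initial law throughout training if and only if $\Tr S^4\to0$ at initialization.
\end{itemize}
The proofs rest on an exact decomposition. The gradient of the network is the sum of a vector field that preserves the Gaussian measure and a vector field that moves only the last layer.

\subsection{Related works}

Linearization results \cite{lee,lazy} approximate the displacement of the weights in Euclidean norm. This displacement depends on the initial weights, and such approximations give no control in total variation. Clerico et al.\ \cite{clerico} combine Liouville's formula with \cite{jgh} to obtain PAC-Bayes bounds. They bound the log-density from above along a trajectory, but do not identify the law.

The closest result to Theorem \ref{thm:main} concerns Bayesian inference. Hron et al.\ \cite{hron} show that, for $\kappa=1$ and a fixed dataset, the posterior of a wide network differs from the prior only through the last layer. There the density is given by Bayes' rule, whereas for gradient flow it has to be found.

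Yang and Hu \cite{tp4} prove a dichotomy between kernel and feature learning limits, in which every $\kappa=n^a$ with $0\le a<1/2$ is on the kernel side. Perturbation theory predicts that kernels drift by $\kappa^2/n$ and fluctuate by $n^{-1/2}$ \cite{dyer,nth,bp}. This suggests the exponent $1/4$ for these particular statistics, but does not exclude that other statistics react earlier. The spectra of trained weights in the mean-field regime are studied in \cite{lauditi}.

We use the master theorem for tensor programs \cite{tp3,gy}, Stein kernels as in \cite{np}, and the classical description of flows by their Gaussian divergence \cite{cruzeiro}. Lemma \ref{lem:stable} adapts an a priori estimate of Huang and Yau \cite{nth}.

\section{Setup}

We use the parametrization of \cite{jgh}, with depth $L\ge2$, hidden layers of width $n$, one output and $\beta>0$:
\[
h^{(1)}(x)=\tfrac1{\sqrt d}W^{(0)}x+\beta b^{(0)},\qquad
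h^{(\ell+1)}(x)=\tfrac1{\sqrt n}W^{(\ell)}\sigma\big(h^{(\ell)}(x)\big)+\beta b^{(\ell)},\qquad Y(x)=h^{(L)}(x).
\]
The nonlinearity $\sigma$ is smooth and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU. We write the parameters as $\theta=(U,w)\in\R^P$, where $w$ is the last layer and $U$ collects all hidden weights and biases. The initial value $\theta_0=(U_0,w_0)$ has the standard Gaussian law, which we denote by $\gamma$ in any dimension.

\subsection{Functional viewpoint}

The dataset consists of inputs $x_1,\dots,x_N\in\R^d$ with $|x_i|^2\le d$, and labels $y_i$ with $\frac1N\sum_iy_i^2\le1$. \emph{All sums over the dataset are normalized.} Thus $\ip uv=\frac1N\sum_iu_iv_i$, a kernel $K$ acts by $(Ku)_i=\frac1N\sum_kK(x_i,x_k)u_k$, and $\Tr K=\frac1N\sum_iK(x_i,x_i)$. We write $\|\cdot\|$ for the normalized $\ell^2$ norm of a function of one or several datapoints.

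For $\kappa\ge1$, we train $Y/\kappa$ on the mean square error with learning rate $\kappa^2$:
\begin{equation}\label{eq:flow}
\partial_t\theta_t=v(\theta_t),\qquad v=\ip r{\nabla Y},\qquad r=\kappa y-Y.
\end{equation}
This is the gradient flow of $\frac12\|r\|^2$. Hence $\|r\|$ decreases, $|\theta_t-\theta_0|^2\le t\|r(\theta_0)\|^2/2$, and the solution exists for all $t\ge0$. The Hessian of this cost is $I+S$, with
\[
I=\frac1N\sum_i\nabla Y(x_i)\nabla Y(x_i)^T,\qquad S=-\ip r{\nabla^2Y}.
\]
We write $\TV(X,X')\in[0,1]$ for the total variation distance between the laws of $X$ and $X'$.

\subsection{Gaussian calculus}

For functions $F,G$ and a vector field $u$ on $\R^P$, set
\[
\Gamma(F,G)=\nabla F\cdot\nabla G,\qquad \delta(u)=\theta\cdot u-\operatorname{div}u,\qquad \cL F=\delta(\nabla F)=\theta\cdot\nabla F-\Delta F.
\]
Under $\gamma$, integration by parts gives $\E[F\delta(u)]=\E[u\cdot\nabla F]$. We write $\Gamma_w$ for the part of $\Gamma$ coming from the derivatives in $w$. The Laplacian $\Delta Y$, which determines $\Tr S$ in \cite{jgh}, enters through
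\[
Z(x)=\cL Y(x).
\]
The output is linear in the last layer, $Y(x)=w\cdot\phi(x)$, where the features $\phi$ depend only on $U$. Therefore
\[
Z(x)=w\cdot\zeta(x),\qquad \zeta(x)=(1+\cL)\phi(x).
\]

\subsection{Neural Tangent Kernel}

Let $\bar\Theta(x,x')=\E\,\Gamma(Y(x),Y(x'))$ be the mean NTK at initialization. It converges to the limiting NTK $\Theta_\infty$ as $n\to\infty$. The residual that it predicts, and the integral of this residual, are
\[
\bar r_t=\kappa e^{-t\bar\Theta}y,\qquad \bar a_t=\int_0^t\bar r_s\,ds.
\]

\section{Main Theorems}

\subsection{Training as a last-layer flow}

Split the gradient of the network as
\begin{equation}\label{eq:split}
\nabla Y(x)=(0,\zeta(x))+e_x.
\end{equation}
Since $\zeta$ does not depend on $w$, the first field has Gaussian divergence $w\cdot\zeta(x)=Z(x)$. So does $\nabla Y(x)$. Hence $\delta(e_x)=0$ at every width: the field $e_x$, which contains all the motion of the hidden layers, preserves $\gamma$. Dropping it from \eqref{eq:flow} gives the following dynamics.

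\begin{defn}
The \emph{last-layer flow} is $\tilde\theta_t=(U_0,\tilde w_t)$, where $\tilde w_0=w_0$ and
\[
\partial_t\tilde w_t=\frac1N\sum_i\big(\kappa y_i-\tilde w_t\cdot\phi(x_i)\big)\,\zeta(x_i).
\]
\end{defn}

This equation is linear, so $\tilde w_t$ is Gaussian given $U_0$. It differs from gradient descent on the last layer in that the update uses $\zeta$ in place of $\phi$.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $L$, $\sigma$ and $\beta$, such that for every dataset, every width $n$, every $\kappa\ge1$ and every $t\ge0$,
\[
\TV(\theta_t,\tilde\theta_t)\le e^{C(1+t)}\,\frac{(1+\kappa t)^2}{\sqrt n}.
\]
In particular $\TV(U_t,U_0)$ satisfies the same bound.
\end{thm}

The proof is in Appendix \ref{app:flow}. It shows that the explicit density of $\tilde\theta_t$ almost solves the continuity equation of \eqref{eq:flow}. All estimates are made with exactly Gaussian hidden layers, and none is needed along the true trajectory.

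\begin{cor}
Let $t\le T$ and $\kappa=o(n^{1/4})$. Consider any randomized procedure that receives the hidden layers, and possibly the dataset. Its probability of success changes by $o(1)$ when the trained hidden layers are replaced by a fresh initialization, uniformly over procedures and datasets.
\end{cor}
\begin{proof}
Total variation does not increase under a Markov kernel.
\end{proof}

This covers probing, pruning, and fine-tuning with a new last layer by any algorithm. In the same way, the whole Hessian at $\theta_t$ has asymptotically the law of the Hessian at $\tilde\theta_t$.

\begin{rem}
The theorem compares laws. An observer who knows both the initial and the trained weights sees their difference, from which the data can be recovered \cite{loo}.
\end{rem}

\subsection{The critical window}

For $u\in\R^N$, let $g_j[u]=\ip u{\sigma(h_j^{(L-1)})}$, which is a function of $U$. Define
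\begin{equation}\label{eq:Lambda}
\Lambda_t(U)=\frac1n\sum_{j=1}^n\int_0^t\Big\{\cL g_j[\bar r_s]\cdot(1+\cL)g_j[\bar a_s]-\Gamma\big(g_j[\bar r_s],(1+\cL)g_j[\bar a_s]\big)\Big\}\,ds.
\end{equation}
This statistic is centered under $\gamma$ and proportional to $\kappa^2$. Let $\omega_t^2$ be its variance under $\gamma$.

\begin{thm}\label{thm:window}
Let the dataset, $\kappa\ge1$ and $t\le T$ depend arbitrarily on $n$, subject to $\kappa t=O(n^{1/4})$. Then $\omega_t$ is bounded, and the density $\pi_t$ of $U_t$ with respect to $\gamma$ satisfies
\[
\pi_t-\exp\big(\Lambda_t-\tfrac12\omega_t^2\big)\to0\quad\text{in $\gamma$-probability.}
\]
Moreover $\TV(U_t,U_0)=\erf(\omega_t/\sqrt8)+o(1)$.
\end{thm}

The proof is in Appendix \ref{app:window}.

\begin{rem}
Formula \eqref{eq:Lambda} can be checked on the model $Y=n^{-1/2}w\cdot U$ with one sample. The flow is a hyperbolic rotation of $(U,w)$ by an angle close to $\bar a_t/\sqrt n$. Each $U_j$ acquires the variance $1+2\bar a_t^2/n$ to leading order, in agreement with $\Lambda_t=\frac{\bar a_t^2}n\sum_j(U_j^2-1)$.
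\end{rem}

\subsection{The transition and the mean-field limit}

We call the problem \emph{nondegenerate} if $L\ge3$, $\sigma$ is not affine, and the dataset is fixed, with distinct inputs and $y\ne0$.

\begin{thm}\label{thm:sharp}
For a nondegenerate problem, the limit $\varsigma(t)=\lim_n\sqrt n\,\omega_t/\kappa^2$ exists and is positive for every $t>0$.
\begin{enumerate}
\item Fix $t>0$ and $\epsilon>0$. If $1\le\kappa\le n^{1/2-\epsilon}$ and $\kappa^2/\sqrt n\to\lambda\in[0,\infty]$, then
\[
\TV(U_t,U_0)\to\erf\big(\lambda\varsigma(t)/\sqrt8\big).
\]
\item Fix $T>0$ and let $\kappa\ge1$ be any sequence. Then $\sup_{t\le T}\TV(U_t,U_0)$ tends to $0$ if and only if $\kappa/n^{1/4}\to0$. It tends to $1$ if and only if $\kappa/n^{1/4}\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
By Proposition \ref{prop:var} in Appendix \ref{app:sharp}, $\varsigma(t)$ exists, and for large $n$ the ratio of $\omega_t$ to $(\kappa t)^2/\sqrt n$ lies between two positive constants, uniformly in $t\in(0,T]$. Theorem \ref{thm:window} then gives the first claim for $\lambda<\infty$. The case $\lambda=\infty$ is Proposition \ref{prop:super}.

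For the second claim, pass to a subsequence along which $\kappa/n^{1/4}$ has a limit. If the limit is $0$, use Theorem \ref{thm:main}. If it is positive and finite, Theorem \ref{thm:window} keeps the supremum away from both $0$ and $1$. If it is infinite, apply Theorem \ref{thm:window} at the time $t=Mn^{1/4}/\kappa$ and let $M\to\infty$.
\end{proof}

The second claim includes the mean-field scaling $\kappa=\sqrt n$. There the hidden layers leave their initial law at times of order $n^{-1/4}$, with the profile given by Theorem \ref{thm:window}.

\subsection{The matrix $S$}

\begin{cor}
For a nondegenerate problem, $\sup_{t\le T}\TV(U_t,U_0)\to0$ if and only if $\Tr S(\theta_0)^4\to0$ in probability. The supremum tends to $1$ if and only if $\Tr S(\theta_0)^4\to\infty$ in probability.
\end{cor}
\begin{proof}
By Proposition \ref{prop:S} in Appendix \ref{app:S}, $\Tr S(\theta_0)^4$ is of exact order $\kappa^4/n$. Apply Theorem \ref{thm:sharp}.
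\end{proof}

The same proposition shows that $\|S\|_F$ is of order $\kappa$, while $\|I\|_F$ is of order one. The condition $\|S\|_F\gg\|I\|_F$ of \cite{jgh} therefore holds as soon as $\kappa\to\infty$, including on the whole range $1\ll\kappa\ll n^{1/4}$ where the hidden layers retain nothing.

\section{Conclusion}

Below the scale $\kappa=n^{1/4}$, a trained DNN is in law a random network with a modified last layer. At this scale its hidden layers acquire an explicit exponential tilt, and above it they can be told from an initialization with vanishing error, although the NTK is still asymptotically fixed. The moment of the Hessian that detects this transition is the fourth moment of $S$.

The results concern smooth nonlinearities, gradient flow and the mean square error. They do not describe the law at $t=\infty$, nor at times of order one in the mean-field scaling.

\appendix

\section{Proofs}

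In the proofs we write the scalar bias of the last layer as $n^{-1/2}\sum_jb_j$, for a standard Gaussian vector $b\in\R^n$ which we include in $w$. This adds $n-1$ independent directions on which nothing depends and in which neither flow moves, so no statement is affected.

Let $\mu_t$ be the law of $\theta_t$. For a candidate density $p_s$ with respect to $\gamma$, define its \emph{defect} in the continuity equation by
\[
\cR p=\partial_sp-\delta(pv)=\partial_sp+v\cdot\nabla p-p\,\delta(v).
\]

\begin{lem}\label{lem:duhamel}
Let $p\ge0$ be smooth on $[0,t]\times\R^P$, with $\int_0^t\int p_s|v|\,d\gamma\,ds<\infty$. Then the signed measure $\mu_t-p_t\gamma$ has total mass norm at most $3\mathcal E$, where
\[
\mathcal E=\|p_0-1\|_{L^1(\gamma)}+\int_0^t\|\cR p_s\|_{L^1(\gamma)}\,ds.
\]
\end{lem}
\begin{proof}
The flow map $\Phi_s$ is a diffeomorphism onto an open set $O_s$. By Liouville's formula, its Jacobian with respect to $\gamma$ is $J_s=\exp(-\int_0^s\delta(v)\circ\Phi_u\,du)$. Therefore $\partial_s[(p_s\circ\Phi_s)J_s]=(\cR p_s\circ\Phi_s)J_s$. Integrating and changing variables gives
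\[
\int\big|(p_t\circ\Phi_t)J_t-1\big|\,d\gamma\le\mathcal E.
\]
The left side is the norm of $\mu_t-1_{O_t}p_t\gamma$. In particular $\int_{O_t}p_t\,d\gamma\ge1-\mathcal E$.

Now integrate $\partial_sp=\cR p+\delta(pv)$ against compactly supported cutoffs that increase to $1$ and whose gradients tend to zero uniformly. This gives $\int p_t\,d\gamma\le1+\mathcal E$. So $p_t\gamma$ has mass at most $2\mathcal E$ outside $O_t$.
\end{proof}

\section{Preliminaries}

A \emph{program} starts from finitely many deterministic scalars and finitely many independent standard Gaussian \emph{blocks}, which are vectors in $\R^n$ or $n\times n$ matrices. It produces vectors and scalars by a finite list of operations, which does not depend on $n$:
\begin{itemize}
\item $u\mapsto n^{-1/2}Wu$ or $u\mapsto n^{-1/2}W^Tu$, for a matrix block $W$;
\item the coordinatewise application, to earlier vectors and scalars, of a smooth function whose derivatives of all orders are polynomially bounded;
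\item the average $u\mapsto\frac1n\sum_ju_j$.
\end{itemize}
For example, $Y(x)/\sqrt n$ is a program scalar. We use the following theorem.

\medskip
\noindent\textbf{Master theorem} (\cite[Theorem 3.7]{gy}, extending \cite{tp3}). \emph{If the initial scalars converge as $n\to\infty$, then every scalar of the program converges to a deterministic limit in $L^p$, for every $p<\infty$.}
\medskip

Let $\cA$ be the class of conditional expectations of program scalars, given some of the blocks. Elements of $\cA$ also converge to constants in every $L^p$. By extracting subsequences, their $L^p$ norms are bounded uniformly in $n$ and over initial scalars in a compact set.

This applies in particular to the inputs. A quantity involving $m$ inputs sees $W^{(0)}$ only on their span. After a rotation, it depends on at most $m$ columns of $W^{(0)}$ and on initial scalars in $[-1,1]$. The bounds are thus uniform in $d$ and in the inputs. By Minkowski's inequality they pass to the normalized norms and traces, \emph{uniformly over all datasets}.

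We call $F=\sqrt n\,(c-\E c)$, for $c\in\cA$, a \emph{fluctuation}. Let $P_sF(\theta)=\E_{\theta'}F(e^{-s}\theta+\sqrt{1-e^{-2s}}\,\theta')$ be the Ornstein--Uhlenbeck semigroup, where $\theta'$ is an independent copy of the blocks.

\begin{lem}\label{lem:calculus}
The class $\cA$ is an algebra, and is stable under $\cL$ and $P_s$. If $c,c'\in\cA$ then $n\Gamma(c,c')\in\cA$, also when $\Gamma$ is restricted to a subset of the blocks. Every fluctuation is bounded in every $L^p$.
\end{lem}
\begin{proof}
To form a product, or $\Gamma$, of two conditional expectations, use independent copies of the blocks that are integrated out. It therefore suffices to treat program scalars.

Stability under $P_s$ follows from the definition. Differentiating a program line by line gives a program, so stability under $\cL$ follows from
\[
\cL c=\partial_s\,c\big((1+s)\theta\big)\big|_{s=0}-\E_{\theta'}\,\partial_s^2\,c(\theta+s\theta')\big|_{s=0}.
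\]

For program vectors $u,z$, consider $\sum_ju_j\nabla z_j$. We claim that its component along a vector block is a program vector, and that its component along a matrix block is a finite sum $n^{-1/2}\sum_ku^k(z^k)^T$ of outer products of program vectors. This follows by induction on the position of $z$ in the program. If $z=n^{-1/2}Wz'$, we get the term $n^{-1/2}uz'^T$, plus the same expression for the pair $(n^{-1/2}W^Tu,z')$. The transposed case is symmetric. If $z$ is a coordinatewise function $\psi$, each vector argument $z'$ contributes the pair $(u\odot\partial\psi,z')$. Each scalar argument $\frac1n\sum_jz'_j$ contributes the pair formed by the constant vector $\frac1nu\cdot\partial\psi$ and $z'$.

Taking $u=(1,\dots,1)$ shows that $n\nabla c$ has this form. Thus $n\Gamma(c,c')$ is, block by block, a sum of terms $\frac1nu\cdot u'$ and $(\frac1nu\cdot u')(\frac1nz\cdot z')$, which are program scalars. Finally, the Gaussian Poincar\'e inequality in $L^p$ gives $\|c-\E c\|_{L^p}\le C_p\|\Gamma(c,c)^{1/2}\|_{L^p}=O(n^{-1/2})$.
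\end{proof}

In particular $Y(x)$ and $Z(x)$ are fluctuations, $\Gamma(F,G)\in\cA$ for any two fluctuations, and a centered element of $\cA$ is $O(n^{-1/2})$ in every $L^p$.

\begin{lem}\label{lem:clt}
Let $F=\ip u{\mathsf F}$, where $\mathsf F$ is a fluctuation depending on a fixed number of datapoints and $u$ is deterministic with $\|u\|\le C$. Then $\E e^{i\xi F}-e^{-\xi^2\Var F/2}\to0$ for each $\xi\in\R$, uniformly in $u$ and in the dataset. Any fixed finite family of fluctuations converges to a Gaussian vector, together with its covariance matrix.
\end{lem}
\begin{proof}
Put $\tau=\int_0^\infty\Gamma(F,P_sF)\,ds$. Since $F=\cL\int_0^\infty P_sF\,ds$, integration by parts gives $\E[Fg(F)]=\E[\tau g'(F)]$, and in particular $\E\tau=\Var F$. Taking $g(z)=e^{i\xi z}$ and solving the resulting differential equation in $\xi$ gives, for any $\nu\ge0$,
\begin{equation}\label{eq:stein}
\big|\E e^{i\xi F}-e^{-\xi^2\nu/2}\big|\le\tfrac12\xi^2\,\E|\tau-\nu|.
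\end{equation}
By Lemma \ref{lem:calculus} and $\nabla P_s=e^{-s}P_s\nabla$, the standard deviation of $\Gamma(F,P_sF)$ is at most $C\min(e^{-s},n^{-1/2})$. So $\E|\tau-\E\tau|\to0$. For a fixed linear combination of fluctuations, $\E\tau$ converges by the master theorem and dominated convergence.
\end{proof}

Finally, let $D_x=e_x\cdot\nabla$ be the derivative along the field in \eqref{eq:split}:
\[
D_xF=\Gamma(Y(x),F)-\Gamma_w(Z(x),F).
\]
Since $\delta(e_x)=0$, we have $\E D_xF=0$. Thus \emph{$D_x$ maps every fluctuation to a centered element of $\cA$}. For $u\in\R^N$ we write $D_u=\frac1N\sum_iu_iD_{x_i}$.

\section{The Last-Layer Flow}\label{app:flow}

Fix $t\le T$, set $\rho=1+\kappa t$, and assume $\rho^2\le\lambda\sqrt n$. Note that $\rho\le(1+T)\kappa$. In this section constants may depend on $L,\sigma,\beta,\lambda$ and $T$. The time $T$ enters only through polynomial factors and exponentials of bounded operators, so the constants are at most $e^{C(1+T)}$.

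\subsection{The density}

Define the kernels $\hat\Theta(x,x')=\phi(x)\cdot\zeta(x')$ and $\hat K(x,x')=\zeta(x)\cdot\zeta(x')$. They equal $\Gamma_w(Y,Z)$ and $\Gamma_w(Z,Z)$, so they belong to $\cA$, and they depend only on $U$. Also $\E\hat\Theta(x,x')=\E[Y(x)Z(x')]=\bar\Theta(x,x')$.

Along the last-layer flow the residual solves $\partial_sr_s=-\hat\Theta r_s$. Hence
\[
\tilde w_s=w_0+\ip{a_s}\zeta,\qquad a_s=\int_0^sr_u\,du=A_sr_s,\qquad A_s=\int_0^se^{u\hat\Theta}\,du.
\]
For fixed $U$, the map $w_0\mapsto\tilde w_s$ is affine with determinant $e^{-s\Tr\hat\Theta}$. The density $q_s$ of $\tilde\theta_s$ with respect to $\gamma$ is therefore given by
\begin{equation}\label{eq:q}
\log q_s=\ip aZ-\tfrac12\ip a{\hat Ka}+s\Tr\hat\Theta,\qquad a=A_s(\kappa y-Y).
\end{equation}

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi=\chi_0(\|\hat\Theta\|^2-\E\|\hat\Theta\|^2)$, and let $\Omega$ be the event that the argument lies in $[-2,2]$. By Lemma \ref{lem:calculus}, $\mathbb P(\chi\ne1)\le C/n$. On $\Omega$ we have $\|\hat\Theta\|\le C$.

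We write $X=O(b)$ if $1_\Omega\|X\|$ has $L^p$ norm at most $C_pb$ for every $p$, uniformly in $s\le t$. Since $r_s=e^{-s\hat\Theta}(\kappa y-Y(\theta_0))$ and $\hat\Theta-\bar\Theta=O(n^{-1/2})$,
\begin{equation}\label{eq:ra}
r_s=\bar r_s+O(1+\kappa/\sqrt n),\qquad a_s=\bar a_s+O(1),\qquad\|\bar r_s\|\le\kappa,\qquad\|\bar a_s\|\le\rho.
\end{equation}

\begin{lem}\label{lem:shift}
Let $c\in\cA$, possibly depending on datapoints, be a polynomial of degree at most $3$ in $w$. There is a deterministic $m_s$, smooth in $s$, such that
\begin{align*}
c(\tilde\theta_s)&=c(\theta_0)+m_s+O(\rho/n),&\|m_s\|&\le C\rho^2/n,&&\text{if $c$ is even in $w$,}\\
c(\tilde\theta_s)&=m_s+O(n^{-1/2}),&\|m_s\|&\le C\rho/\sqrt n,&&\text{if $c$ is odd in $w$.}
\end{align*}
\end{lem}
\begin{proof}
The derivative of $c$ in the direction $(0,\zeta(x))$ is $\Gamma_w(Z(x),c)=n^{-1/2}c^{(1)}(x)$. Here $c^{(1)}\in\cA$ has lower degree and the opposite parity. Iterating, Taylor's formula reads
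\[
c(\tilde\theta_s)=\sum_{k=0}^3\frac{n^{-k/2}}{k!}\ip{a_s^{\otimes k}}{c^{(k)}(\theta_0)}.
\]
Each $c^{(k)}(\theta_0)$ equals $\E c^{(k)}+O(n^{-1/2})$, and the expectation vanishes when $c^{(k)}$ is odd.

If $c$ is even, the term $k=1$ is $O(\rho/n)$ and the term $k=3$ is zero. By \eqref{eq:ra}, the term $k=2$ is $\frac1{2n}\ip{\bar a_s^{\otimes2}}{\E c^{(2)}}+O(\rho/n)$.

If $c$ is odd, the term $k=1$ is $n^{-1/2}\ip{\bar a_s}{\E c^{(1)}}+O(n^{-1/2})$. The other terms are $O(n^{-1/2}+\rho^3n^{-3/2})=O(n^{-1/2})$.
\end{proof}

\subsection{The defect}

Define the function $X_s=\ip{\bar a_s}{D_{\bar r_s}Z}$ of $\theta$.

\begin{prop}\label{prop:defect}
There is a deterministic $d_s$, smooth in $s$, such that at the point $\tilde\theta_s$
\[
\frac{\cR(\chi q_s)}{q_s}=\chi\,(X_s+d_s)+O\Big(\frac\kappa{\sqrt n}\Big),\qquad |X_s|+|d_s|=O\Big(\frac{\kappa\rho}{\sqrt n}\Big).
\]
The left side vanishes outside $\Omega$.
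\end{prop}
\begin{proof}
The density $q$ solves the continuity equation of the field $(0,\ip r\zeta)$, and so does $\chi q$, because $\chi$ depends only on $U$. By \eqref{eq:split}, $v$ differs from this field by $\ip re$. Since $\delta(e_x)=0$,
\[
\delta(\ip re)=\frac1N\sum_iD_{x_i}Y(x_i)=:\Tr DY.
\]
Consequently
\[
\cR(\chi q)/q=D_r\chi+\chi\,(D_r\log q-\Tr DY).
\]
By \eqref{eq:q},
\begin{gather*}
D_r\log q=\ip a{D_rZ}-\tfrac12\ip a{(D_r\hat K)a}+\ip{D_ra}{Z-\hat Ka}+s\Tr D_r\hat\Theta,\\
D_ra=(D_rA_s)r-A_sD_rY.
\end{gather*}

We evaluate everything at $\tilde\theta_s$. The kernels $DY$ and $DZ$ are centered elements of $\cA$, even and of degree at most two in $w$. The kernels $\sqrt nD\hat\Theta$ and $\sqrt nD\hat K$ are elements of $\cA$, linear in $w$. Lemma \ref{lem:shift} and $\rho^2\le\lambda\sqrt n$ give
\[
DY,\ DZ,\ \Tr DY=O(n^{-1/2}),\qquad D\hat\Theta,\ D\Tr\hat\Theta=O(\rho/n),\qquad D\hat K=k_s+O(1/n),
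\]
where $k_s$ is deterministic and $\|k_s\|\le C\rho/n$. With \eqref{eq:ra} we obtain the following estimates.
\begin{itemize}
\item We have $\ip a{D_rZ}=X_s+O(\kappa/\sqrt n)$, and $X_s=O(\kappa\rho/\sqrt n)$.
\item Let $d_s=-\frac12\ip{\bar r_s\otimes\bar a_s\otimes\bar a_s}{k_s}$, so that $|d_s|\le C\kappa\rho^3/n\le C\kappa\rho/\sqrt n$. The term $-\frac12\ip a{(D_r\hat K)a}$ differs from $d_s$ by $O(\kappa\rho^2/n+(1+\kappa/\sqrt n)\rho^3/n)=O(\kappa/\sqrt n)$.
\item We have $Z-\hat Ka=Z(\theta_0)=O(1)$. Also $D_ra=O(s^2\kappa^2\rho/n+s\kappa/\sqrt n)=O(\kappa/\sqrt n)$.
\item The terms $s\Tr D_r\hat\Theta$ and $D_r\chi$ are $O(\kappa\rho/n)=O(\kappa/\sqrt n)$, and so is $\Tr DY$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\rho^2\le\sqrt n$, since otherwise the bound exceeds one. Take $T=t$ and $\lambda=1$, and apply Lemma \ref{lem:duhamel} to $p=\chi q$. Its integrability condition holds because $v$ grows polynomially and $\tilde\theta_s$ has all moments on $\Omega$. Since $q_s\gamma$ is the law of $\tilde\theta_s$, Proposition \ref{prop:defect} gives $\|\cR p_s\|_{L^1(\gamma)}\le C\kappa\rho/\sqrt n$. Hence $\mathcal E\le C/n+C\kappa t\rho/\sqrt n\le C\rho^2/\sqrt n$. Finally $\|q_t-p_t\|_{L^1(\gamma)}\le\mathbb P(\chi\ne1)\le C/n$.
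\end{proof}

\section{The Critical Window}\label{app:window}

We prove Theorem \ref{thm:window}, keeping the notation of Appendix \ref{app:flow}. The integrated defect is now of order one, and we cancel it by tilting $q$. Let
\[
V_s=\int_0^sX_u\,du=\Big\langle n^{-1/2}\!\int_0^s\bar r_u\otimes\bar a_u\,du,\ \sqrt n\,DZ\Big\rangle.
\]
This is a fluctuation paired with a coefficient of norm at most $\lambda$. It is even and of degree at most two in $w$. Averaging over $w$ gives
\[
\E_wD_xZ(x')=\phi(x)\cdot\zeta(x')+\sum_j\Gamma(\phi_j(x),\zeta_j(x'))-\zeta(x)\cdot\zeta(x').
\]
Since $\zeta-\phi=\cL\phi$ and the bias features are constant, this shows that
\begin{equation}\label{eq:LV}
\Lambda_t=-\E_wV_t.
\end{equation}
So $\omega_t$ is bounded, and Lemma \ref{lem:clt} applies to $V_s$ and to $\Lambda_t$.

\paragraph{Step 1: two expansions.}
The even case of Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:V}
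V_s(\tilde\theta_s)=V_s(\theta_0)+m_s+O(\rho^3/n),
\end{equation}
with $m_s$ deterministic and bounded, and $\rho^3/n\to0$. Next, $v\cdot\nabla V_s=\ip r{\Gamma(Y,V_s)}$. Here $\Gamma(Y,V_s)$ is an odd element of $\cA$ of degree at most three, paired with a bounded coefficient. The odd case of Lemma \ref{lem:shift} and \eqref{eq:ra} give
\begin{equation}\label{eq:vV}
(v\cdot\nabla V_s)(\tilde\theta_s)=d_s'+O(\kappa/\sqrt n),
\end{equation}
with $d_s'$ deterministic and $|d_s'|\le C\kappa\rho/\sqrt n$.

\paragraph{Step 2: the corrected density.}
Let $b_s=\int_0^s(d_u-d_u')\,du$, which is bounded. For $M\ge1$ put
\[
g_M(z)=e^{-z}\chi_0(z/M),\qquad p_s=\chi q_s\,e^{-b_s}g_M(V_s).
\]
Then $g_M'=-g_M+k_M$, where $k_M$ is supported in $\{M\le|z|\le2M\}$ and bounded by $Ce^{2M}$. By the product rule,
\[
e^{b_s}\frac{\cR p_s}{q_s}=g_M(V_s)\Big[\frac{\cR(\chi q_s)}{q_s}-\chi\,(X_s+v\cdot\nabla V_s+d_s-d_s')\Big]+\chi\,k_M(V_s)\,(X_s+v\cdot\nabla V_s).
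\]
At $\tilde\theta_s$ the bracket is $O(\kappa/\sqrt n)$, by Proposition \ref{prop:defect} and \eqref{eq:vV}. Its integral over $[0,t]$ is $O(\rho/\sqrt n)$, which tends to zero.

The last factor is $O(\kappa\rho/\sqrt n)$, and $t\kappa\rho/\sqrt n\le\lambda$. By \eqref{eq:V} and Lemma \ref{lem:clt}, $V_s(\tilde\theta_s)$ is asymptotically Gaussian with bounded mean and variance, uniformly in $s$. Hence, for some $c>0$,
\[
\limsup_n\,\sup_{s\le t}\|k_M(V_s(\tilde\theta_s))\|_{L^2}\le Ce^{2M-cM^2}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:duhamel} now show that the norm of $\mu_t-p_t\gamma$ tends to zero, when first $n\to\infty$ and then $M\to\infty$.

\paragraph{Step 3: integrating out the last layer.}
The $U$-marginal of $p_t\gamma$ has the density $\chi e^{-b_t}\,\E[g_M(V_t(\tilde\theta_t))\mid U]$. By \eqref{eq:LV}, $V_t=-\Lambda_t+Q$, where $Q$ is, for fixed $U$, a centered quadratic form in $w$. Pass to a subsequence along which $b_t$, $m_t$, $\omega_t$ and $\Var Q$ converge to limits $b$, $m$, $\omega$ and $\nu$.

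Given $U$, the variable $Q$ satisfies $\E_w[Qg(Q)]=\E_w[\tau g'(Q)]$ with $\tau=\frac12\Gamma_w(Q,Q)$. By Lemma \ref{lem:calculus}, $\E|\tau-\nu|\to0$. Apply \eqref{eq:stein} conditionally on $U$, and use Fourier inversion for $g_M$ together with \eqref{eq:V}. The marginal density then equals $G_M(\Lambda_t)+o(1)$ in $L^1(\gamma)$, where
\[
G_M(z)=e^{-b}\,\E\,g_M(-z+m+\sqrt\nu\,\xi),\qquad\xi\sim\mathcal N(0,1).
\]
By Step 2, $\lim_M\limsup_n\|\pi_t-G_M(\Lambda_t)\|_{L^1(\gamma)}=0$.

As $M\to\infty$, $G_M(z)$ converges locally uniformly to $Be^z$, with $B=e^{-b-m+\nu/2}$, and it is dominated by this limit. Since $\Lambda_t$ converges in law to $\omega\xi$ and $\pi_t$ has integral one, we must have $B=e^{-\omega^2/2}$. This proves $\pi_t-e^{\Lambda_t-\omega_t^2/2}\to0$ in probability. Finally
\[
\TV(U_t,U_0)=\E(1-\pi_t)_+\to\E\big(1-e^{\omega\xi-\omega^2/2}\big)_+=\erf(\omega/\sqrt8).
\]
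Every subsequence has a further subsequence of this kind, so the theorem follows.\qed

\section{Sharpness of the Transition}\label{app:sharp}

From now on the problem is nondegenerate, and constants may depend on the dataset. Since $\sigma$ is not affine and $\sigma'$ is bounded, $\sigma$ is not a polynomial.

\subsection{The variance is positive}

For $\ell\ge2$, a preactivation $h=h_1^{(\ell)}$ is the output of a network of depth $\ell$. By Lemma \ref{lem:clt}, the vector $(h(x_i),\cL h(x_i))_{i\le N}$ converges to a Gaussian vector in $\R^{2N}$.

\begin{lem}\label{lem:nondeg}
For every $\ell\ge2$, this Gaussian vector has an invertible covariance matrix.
\end{lem}
\begin{proof}
Suppose that the variance of $\sum_i\alpha_ih(x_i)+\alpha_i'(\cL-1)h(x_i)$ tends to zero. Let $p_i=h_1^{(\ell-1)}(x_i)$. Averaging over the weights of layer $\ell$ shows that this variance is at least the second moment of
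\begin{equation}\label{eq:comb}
\sum_i\alpha_i\sigma(p_i)+\alpha_i'\big(\sigma'(p_i)\,\cL p_i-\sigma''(p_i)\,\Gamma(p_i,p_i)\big).
\end{equation}

Let $\ell=2$. Then $p_i=\cL p_i=u\cdot\tilde x_i$ for a standard Gaussian vector $u$, where the vectors $\tilde x_i=(x_i/\sqrt d,\beta)$ are pairwise non-parallel. So \eqref{eq:comb} is a sum $\sum_i\psi_i(u\cdot\tilde x_i)$ that vanishes identically. Fix $i$. For each $k\ne i$, differentiate in a direction orthogonal to $\tilde x_k$ but not to $\tilde x_i$. This shows that $\psi_i$ is a polynomial. If $\sigma_k$ are the Hermite coefficients of $\sigma$ for the variance $|\tilde x_i|^2$, those of $\psi_i$ are $(\alpha_i+k\alpha_i')\sigma_k$. Infinitely many $\sigma_k$ are nonzero, so $\alpha_i=\alpha_i'=0$.

Let $\ell>2$. By induction the limit of $(p_i,\cL p_i)_i$ has full support in $\R^{2N}$, and each $\Gamma(p_i,p_i)$ tends to a constant. By Fatou's lemma, \eqref{eq:comb} with these constants vanishes identically on $\R^{2N}$. The coefficient of $\cL p_i$ gives $\alpha_i'=0$, and then $\alpha_i=0$.
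\end{proof}

\begin{prop}\label{prop:var}
Uniformly in $t\in(0,T]$, the ratio $n\omega_t^2/(\kappa t)^4$ converges to a limit $\varsigma(t)^2/t^4$, which lies between two positive constants.
\end{prop}
\begin{proof}
By homogeneity we take $\kappa=1$. By \eqref{eq:LV}, $\sqrt n\Lambda_t/t^2$ is a linear combination of the $N^2$ fluctuations $\sqrt n\,\E_wD_{x_i}Z(x_k)$. Its coefficients are bounded and converge uniformly in $t$, because $\bar\Theta\to\Theta_\infty$. Lemma \ref{lem:clt} gives the uniform convergence and the upper bound.

For the lower bound, write \eqref{eq:Lambda} as $\Lambda_t=\frac1n\sum_j\xi_j$. Given the layers below $L-1$, the $\xi_j$ are independent and identically distributed. Therefore $n\omega_t^2\ge\frac12\E(\xi_1-\xi_2)^2$.

Let $h=h_1^{(L-1)}$ and $z=\cL h$, seen as vectors in $\R^N$. We have $\cL\sigma(h_i)=\sigma'(h_i)z_i-\sigma''(h_i)\Gamma(h_i,h_i)$. By Lemma \ref{lem:calculus}, $\Gamma(h_i,h_k)$ and $\Gamma(h_i,z_k)$ tend to constants, and $\Gamma(h_i,\Gamma(h_k,h_k))\to0$. The chain rule then gives $\xi_1-\Xi(h,z)\to0$ in probability, where $\Xi$ is a polynomial of degree two in $z$ with coefficients continuous in $h$. Only the first product in \eqref{eq:Lambda} contributes to its quadratic part. With $\bar r$ and $\bar a$ replaced by their limits, this part is
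\[
\int_0^t\ip{\bar r_s}{\sigma'(h)z}\ip{\bar a_s}{\sigma'(h)z}\,ds=\tfrac12(u\cdot z)^2,\qquad u_i=\tfrac1N(\bar a_t)_i\,\sigma'(h_i).
\]
The limits of $(h,z)$ for the neurons $1$ and $2$ are jointly Gaussian and uncorrelated, hence independent. By Fatou's lemma, $\varsigma(t)^2\ge\Var\Xi(h,z)$ under the limiting Gaussian law.

Since $L-1\ge2$, Lemma \ref{lem:nondeg} shows that the conditional covariance $\Sigma_z$ of $z$ given $h$ is positive definite. Given $h$, the component of $\Xi$ in the second Wiener chaos has variance $\frac12(u^T\Sigma_zu)^2$. Also $\E\sigma'(h_i)^2>0$ for each $i$. Thus
\[
\varsigma(t)^2\ge\tfrac12\E(u^T\Sigma_zu)^2\ge c\|\bar a_t\|^4\ge c\,\big(te^{-T\|\Theta_\infty\|}\|y\|\big)^4.\qedhere
\]
\end{proof}

\subsection{Above the transition}

Here the last-layer flow is no longer a good approximation, and we follow the true trajectory.

\begin{lem}\label{lem:stable}
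Let $0<\epsilon<1/2$ and $1\le\kappa\le n^{1/2-\epsilon}$. For every function $c\in\cA$ of $\theta$, we have $\sup_{s\le T}|c(\theta_s)-c(\theta_0)|\to0$ in $L^1$.
\end{lem}
\begin{proof}
By Jensen's inequality we may assume that $c$ is a program scalar, whose auxiliary blocks stay fixed in time. Enlarge its program so that it contains the forward and backward passes at $x_1,\dots,x_N$, and regard scalars as constant vectors. Consider the derivations $\partial_i=\sqrt n\,\Gamma(Y(x_i),\cdot)$. They send a vector block of $\theta$ to a vector of the program. They send $n^{-1/2}W$ to $\frac1nuz^T$, for two vectors $u,z$ of the program. So all iterated derivatives $\partial_{i_1}\cdots\partial_{i_k}$ of the vectors of the program are again program vectors.

Let $B_k(\theta)$ be the maximum of $1$, of the operator norms of the matrices $n^{-1/2}W$, and of the sup norms of the derivatives of order at most $k$ (including order zero). We claim that
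\begin{equation}\label{eq:tame}
\text{every derivative of order at most $2k$ has Euclidean norm at most }C\sqrt n\,B_k^C,
\end{equation}
with $C$ depending on $k$. Argue by induction on the order, and then on the position in the program. A derivative of a vector block is a derivative of lower order of another vector. A derivative of a coordinatewise operation is a sum of products in which at most one factor has order above $k$. Bound that factor in Euclidean norm and the others in sup norm. A derivative of $n^{-1/2}Wz'$ is $n^{-1/2}W$ applied to a derivative of $z'$, plus terms $\frac1nu(z\cdot z'')$ in which $u,z,z''$ have lower order. These terms, their transposed versions and the averages are bounded by the Cauchy--Schwarz inequality. This proves \eqref{eq:tame}.

Fix $k\ge2/\epsilon$ and a small $\alpha>0$. Apply the master theorem to averages of high powers of the coordinates, and use the standard tail bound for $\|W\|_{\rm op}$. Outside an event whose probability decays faster than any power of $n$, we get $B_{2k}(\theta_0)\le n^\alpha$ and $n^{-1/2}\|r(\theta_0)\|\le n^{-\epsilon/2}$.

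Along the flow, $\frac d{ds}=n^{-1/2}\frac1N\sum_ir_i\partial_i$, and $\|r\|$ decreases. Integrate this identity $k$ times, starting from a derivative of order at most $k$. The terms at $\theta_0$ are at most $Cn^\alpha$. By \eqref{eq:tame}, the remainder is at most $Cn^{-k\epsilon/2}\sqrt n\sup B_k^C$. The operator norms change by at most $Cn^{-\epsilon/2}\sup B_k^2$. Altogether,
\[
B_k(\theta_s)\le Cn^\alpha+Cn^{-\epsilon/2}\sup_{u\le s}B_k(\theta_u)^C.
\]
For $\alpha$ small and $n$ large, continuity in $s$ gives $B_k(\theta_s)\le n^{2\alpha}$ on $[0,T]$. Hence $|c(\theta_s)-c(\theta_0)|\le Cn^{2\alpha-\epsilon/2}\to0$.

The exceptional event contributes $o(1)$ to the expectation. Indeed $c$ is bounded by a polynomial in $n$ and in the norms of the blocks, and $|\theta_s-\theta_0|^2\le T\|r(\theta_0)\|^2$.
\end{proof}

\begin{prop}\label{prop:super}
Fix $t>0$. If $\kappa/n^{1/4}\to\infty$ and $\kappa\le n^{1/2-\epsilon}$, then $\TV(U_t,U_0)\to1$.
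\end{prop}
\begin{proof}
Let $F=\sqrt n\Lambda_t/\kappa^2$. It is a function of $U$, and a linear combination of finitely many fluctuations with convergent coefficients. Under $\gamma$ it is centered, with variance tending to $\varsigma(t)^2>0$. It suffices to show that $F(U_t)\to\infty$ in probability.

The functions $c_1(x)=\Gamma(Y(x),F)$ and $c_2(x,x')=\sqrt n\,\Gamma(Y(x'),c_1(x))$ belong to $\cA$, and along the flow
\[
\tfrac d{ds}F=\ip r{c_1},\qquad \tfrac d{ds}c_1(x)=n^{-1/2}\ip r{c_2(x,\cdot)}.
\]
Since $c_1$ is odd in $w$, $c_1(\theta_0)=O_P(n^{-1/2})$. By Lemma \ref{lem:stable}, $c_2(\theta_s)=\E c_2+o_P(1)$ uniformly in $s\le t$. The same lemma applied to the NTK $\Gamma(Y,Y)$ gives $r(\theta_s)=\bar r_s+o_P(\kappa)$. Therefore
\[
F(U_t)=F(U_0)+n^{-1/2}\int_0^t\ip{\bar r_s\otimes\bar a_s}{\E c_2}\,ds+o_P(\kappa^2/\sqrt n).
\]
As $F$ does not depend on $w$, we have $c_1(x)=D_xF$. Integration by parts and $\E D_x(FZ(x'))=0$ give
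\[
n^{-1/2}\,\E c_2(x,x')=\E[Z(x')D_xF]=-\E[FD_xZ(x')].
\]
By \eqref{eq:LV}, the middle term above is thus $-\E[FV_t]=\E[F\Lambda_t]=\kappa^2n^{-1/2}\Var F$. So $F(U_t)=\kappa^2n^{-1/2}(\varsigma(t)^2+o_P(1))\to\infty$.
\end{proof}

\section{The Matrix $S$}\label{app:S}

\begin{prop}\label{prop:S}
For a nondegenerate problem and any sequence $\kappa\ge1$, the variables $\kappa^{-2}\Tr S(\theta_0)^2$ and $n\kappa^{-4}\Tr S(\theta_0)^4$ are bounded away from $0$ and $\infty$ in probability.
\end{prop}
\begin{proof}
The ratio $\|r\|/\kappa=\|y-Y/\kappa\|$ is bounded away from $0$ and $\infty$ in probability, because $y\ne0$ and $Y$ has a nondegenerate Gaussian limit. Let $H_x=\nabla^2Y(x)$, and let $\theta',\theta''$ be independent copies of $\theta$. The directional derivative $\theta'\cdot\nabla Y(x)$ is a fluctuation, with gradient $H_x\theta'$ in $\theta$. By Lemma \ref{lem:calculus}, both $\theta'^TH_xH_{x'}\theta'$ and $\theta'^TH_xH_{x'}\theta''$ belong to $\cA$.

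Averaging the first over $\theta'$ shows that the kernel $\Upsilon(x,x')=\Tr(H_xH_{x'})$ of \cite{jgh} has a deterministic limit. For $u\ne0$, let $F_k$, $k\ge1$, be the chaos components of $\ip uY$. Then
\[
\E\ip u{\Upsilon u}=\sum_kk(k-1)\E F_k^2\ge\sum_k(k-1)^2\E F_k^2=\E\ip u{Z-Y}^2.
\]
By Lemma \ref{lem:nondeg}, the limit of $\Upsilon$ is therefore positive definite. So $\Tr S^2=\ip r{\Upsilon r}$ is of order $\kappa^2$.

The second element is centered, so its second moment $\E\|H_xH_{x'}\|_F^2$ is $O(1/n)$. Hence $\Tr S^4=\|S^2\|_F^2=O_P(\kappa^4/n)$. Conversely, $S$ has rank at most $2(L-1)nN$ by \cite[Appendix C]{jgh}. The Cauchy--Schwarz inequality gives $\Tr S^4\ge(\Tr S^2)^2/(2(L-1)nN)$.
\end{proof}

\end{document}
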